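\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\itshape Optimal conditions on the skewness prior in two-piece linear regression, with applications in survival analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study posterior propriety in linear regression with two-piece errors under the prior $\sigma^{-q}\pi(\gamma)\pi(\delta)$. Rubio and Yu reduced this problem to the symmetric model by means of a necessary condition and a different sufficient condition on the skewness prior $\pi(\gamma)$. For $q\ge1$, every design and almost every sample, we replace both by the best possible conditions that do not involve the baseline density. They depend on the smallest numbers of negative and of positive residuals that a linear fit can leave. We then find the exact order of the marginal likelihood of $\gamma$, and hence a single necessary and sufficient condition, in two settings: any symmetric unimodal baseline with data in general position, and any arbitrarily censored sample with a baseline that has polynomial or light tails. The prior $\pi(\gamma)$ may be improper. As an application, we calculate the Jeffreys prior and determine when it gives a proper posterior.

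\medskip\noindent\textbf{Keywords:} Accelerated failure time model; halfspace depth; improper prior; Jeffreys prior; two-piece distributions.

\noindent\textit{Classification codes}: 62F15; 62J05; 62N01
\end{abstract}

\section{Introduction}

Two-piece distributions bring skewness into a linear regression model (LRM) by giving a symmetric baseline density a different scale on each side of its mode. When they are combined with improper priors, the existence of the posterior has to be proved. The difficulty specific to these models is that the ratio of the two scales may approach zero.

For errors that are scale mixtures of normals (SMN), propriety was studied in \cite{FS00,VS13}, and for skew-symmetric errors in \cite{RG16}. Fern\'andez and Steel \cite{FS98} showed that two-piece skewness does not affect propriety under the prior $1/\sigma$ and a proper prior on the skewness parameter $\gamma$. Their argument bounds the two-piece density between two symmetric functions. Rubio and Yu \cite[Theorem 1]{RY16} treated the priors $\sigma^{-q}$, for which the two bounds lead to two different conditions, one necessary and one sufficient. In location-scale models, Rubio and Steel \cite{RS14} proved that the Jeffreys prior gives an improper posterior, and Tu, Wang and Sun \cite{TWS16} characterised propriety within a class of priors. More recently, Li, Steel and Zhang \cite{LSZ25} treated regression with centred two-piece Student-$t$ errors, with $q=1$ and $\gamma$ in a compact set.

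In this paper we determine how the marginal likelihood behaves as the ratio of the scales vanishes. Theorem~\ref{T1} gives the optimal form of the theorem of Rubio and Yu. It identifies exactly the skewness priors that work for \emph{some} baseline, and those that work for \emph{every} baseline with a proper symmetric posterior. Theorems~\ref{T2} and~\ref{T3} give the exact condition for a given baseline.

The proof of Theorem~\ref{T3} uses the classical method of power counting on sectors \cite{W60,H66}. Karaku\c{s} and Ey\"upo\u{g}lu \cite{KE26} used this method to bound posterior tails in binary regression, up to logarithmic factors. Our exponents also resemble the log canonical threshold of a hyperplane arrangement and its multiplicity \cite{KW24}.

Section~\ref{S2} fixes the notation. Section~\ref{S3} treats uncensored samples and the Jeffreys prior, and Section~\ref{S4} treats censored samples. Section~\ref{S5} contains two examples. All proofs are in the Supplemental Material at the end.

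\section{Background on two-piece distributions}\label{S2}

A \emph{baseline} is a symmetric density $f(z)=f(z\mid\delta)$ that is nonincreasing on $(0,\infty)$ and jointly measurable in $z$ and the shape parameter $\delta$. Every SMN is a baseline. We say that $f$ has \emph{tail index} $\nu\in(0,\infty)$ if $f(z)\asymp(1+|z|)^{-\nu-1}$ on $\R$, where $\asymp$ means that the ratio lies between two positive constants. It has tail index $\infty$ if $(1+|z|)^kf(z)$ is bounded for every $k$. The Student-$t$ density with $\nu$ degrees of freedom has index $\nu$. The normal, logistic, Laplace and uniform densities have index $\infty$.

Given positive functions $a(\gamma)$ and $b(\gamma)$, the two-piece density with mode $0$ is
\begin{equation}\label{tp}
\frac{2}{\sigma(a+b)}\left[f\Big(\frac{z}{\sigma b}\Big)I(z<0)+f\Big(\frac{z}{\sigma a}\Big)I(z\ge0)\right].
\end{equation}
Common choices are $(a,b)=(1-\gamma,1+\gamma)$ \cite{MH00} and $(a,b)=(\gamma,1/\gamma)$ \cite{FS98}. Put
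\[
h=\min\{a,b\},\qquad H=\max\{a,b\},\qquad \rho=h/H\in(0,1].
\]
Let $f_\rho(z)=f(z)$ for $z\ge0$ and $f_\rho(z)=f(z/\rho)$ for $z<0$. With $t=1/(\sigma H)$, the density \eqref{tp} equals $2tf_\rho(tz)/(1+\rho)$ if $a\ge b$, and $2tf_\rho(-tz)/(1+\rho)$ if $a<b$.

\section{Linear regression with two-piece errors}\label{S3}

Let
\begin{equation}\label{lrm}
y_j=x_j^\top\beta+\varepsilon_j,\qquad j=1,\dots,n,
\end{equation}
where the errors are independent with density \eqref{tp}, and the $n\times p$ design matrix $X$ has rank $p$, with $1\le p<n$. The prior is
\begin{equation}\label{prior}
\sigma^{-q}\,d\beta\,d\sigma\,\pi(d\gamma)\,\pi(d\delta),\qquad q\ge0.
\end{equation}
Here $\pi(d\delta)$ is proper, while $\pi(d\gamma)$ is any nonzero $\sigma$-finite measure. Write
\[
m=n-p,\qquad \lambda=m+q-1,\qquad \alpha=\lambda/m.
\]
Let $\Pi_+$ and $\Pi_-$ be the images under $\gamma\mapsto\rho$ of the measure $H^{q-1}\pi(d\gamma)$, restricted to $\{a\ge b\}$ and to $\{a<b\}$ respectively. Define
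\begin{equation}\label{M}
M_+(\rho\mid\delta)=\int_0^\infty\!\!\int_{\R^p}t^{q-p-2}\prod_{j=1}^nL_j\,d\theta\,dt,
\qquad L_j=t\,f_\rho(ty_j-x_j^\top\theta),
\end{equation}
and $M_+(\rho)=\int M_+(\rho\mid\delta)\pi(d\delta)$. Define $M_-$ in the same way for the sample $-y$. The substitution $t=1/(\sigma H)$, $\theta=\pm t\beta$ shows that the marginal likelihood of $\gamma$ is $\{2/(1+\rho)\}^nH^{q-1}M_\pm(\rho)$. Hence
\begin{equation}\label{crit}
\text{the posterior is proper}\iff\int M_+\,d\Pi_++\int M_-\,d\Pi_-<\infty .
\end{equation}
Conditions written with $\pm$ are required for both signs. Since $H\le a+b\le2H$, the conditions of \cite[Theorem 1]{RY16} are:
\begin{itemize}
\item[(i)] the symmetric model has a proper posterior, that is, $M(1):=M_\pm(1)<\infty$;
\item[(ii)] $\int\rho^{\,n+q-1}\,d\Pi_\pm<\infty$;
\item[(iii)] $\int d\Pi_\pm<\infty$.
\end{itemize}
That theorem states, for SMN baselines and proper $\pi(d\gamma)$, that (i) and (ii) are necessary and that (i) and (iii) are sufficient.

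Call $y$ \emph{nondegenerate} if no $\beta$ fits more than $p$ observations exactly. For every design this holds for almost every $y$. Let
\[
N_+=\min_\beta\#\{j:y_j<x_j^\top\beta\},\qquad N_-=\min_\beta\#\{j:y_j>x_j^\top\beta\}.
\]
Both numbers lie between $0$ and $m$. For nondegenerate $y$, the smaller one is the halfspace depth \cite{T75} of the origin among the points $(x_j,y_j)$. Finally, let $d_0$ be the dimension of the cone $\{\theta:X\theta\le0\}$.

\begin{theorem}\label{T1}
Consider the model \eqref{lrm}--\eqref{prior} with $q\ge1$ and nondegenerate $y$, and the following conditions:
\begin{itemize}
\item[\rm(ii$^*$)] $\int\rho^{\,\kappa^*_\pm}\,d\Pi_\pm<\infty$, where $\kappa^*_\pm=0$ if $N_\pm=0$, and $\kappa^*_\pm=n+q-1-d_0$ otherwise.
\item[\rm(iii$^*$)] $\int\rho^{\,\alpha N_\pm}\,d\Pi_\pm<\infty$. If $q=1$ and $0<N_\pm<m$, the requirement for that sign is relaxed to
\[
\sup_{0<r\le1}r^{N_\pm}\,\Pi_\pm([r,1])<\infty .
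\]
\end{itemize}
Then:
\begin{itemize}
\item[\rm(a)] For every baseline and every proper $\pi(d\delta)$, {\rm(i)} and {\rm(ii$^*$)} are necessary for propriety, and {\rm(i)} and {\rm(iii$^*$)} are sufficient.
\item[\rm(b)] If {\rm(ii$^*$)} holds, the posterior is proper for every fixed baseline of tail index $\infty$, including the normal.
\item[\rm(c)] If {\rm(iii$^*$)} fails, there are an SMN family and a proper $\pi(d\delta)$ for which {\rm(i)} holds and the posterior is improper.
\end{itemize}
\end{theorem}

Thus (iii)$\Rightarrow$(iii$^*$)$\Rightarrow$(ii$^*$)$\Rightarrow$(ii). By (b) and (c), neither starred condition can be improved, for any such sample, without information on the baseline and $\pi(d\delta)$. If the model has an intercept, then $N_\pm=0$ and both starred conditions equal (iii), which is therefore necessary. If $N_\pm>0$, as can happen in regressions on contrasts or paired differences, (iii) is stronger than needed.

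Between the two conditions the answer depends on the baseline, and the next result says how. The data are in \emph{general position} if $y$ is nondegenerate and every $p$ rows of $X$ are linearly independent. Let $W(t)=2\int_0^tf(z)\,dz$.

\begin{theorem}\label{T2}
Suppose that the data are in general position and $\lambda>0$. Then, for every baseline and all $\rho\in(0,1]$,
\begin{equation}\label{oned}
M_\pm(\rho\mid\delta)\asymp\int_0^\infty t^{\lambda-1}\,W(t)^p\,f(t)^{m-N_\pm}\,f(t/\rho)^{N_\pm}\,dt,
\end{equation}
with constants that depend only on $X$, $y$ and $q$. Consequently, the posterior is proper if and only if the right-hand side is integrable with respect to $\Pi_\pm(d\rho)\pi(d\delta)$.
\end{theorem}

Since the constants do not depend on $f$, unknown shape parameters are covered.

\begin{corollary}\label{C1}
Under the assumptions of Theorem~\ref{T2}, let $f$ be the Student-$t$ density with $\nu$ degrees of freedom.
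\begin{itemize}
\item[\rm(a)] For fixed $\nu>0$, {\rm(i)} holds if and only if $\nu>(q-1)/m$. In that case
\[
M_\pm(\rho)\asymp\rho^{\,\min\{(\nu+1)N_\pm,\;n+q-1\}},
\]
with an extra factor $\log(e/\rho)$ if the two terms in the minimum are equal.
\item[\rm(b)] Let $q=1$, and let $\nu$ have a proper prior density with $\pi(\nu)\asymp\nu^{\tau-1}$ near $0$, where $\tau>0$. If $N_\pm\ge1$, then
\[
M_\pm(\rho)\asymp\rho^{N_\pm}\{\log(e/\rho)\}^{-(m+\tau-1)}.
\]
\end{itemize}
\end{corollary}

The necessity of $\nu>(q-1)/m$ is due to \cite{VS13}. The prior of \cite{JS10}, which is used in the simulations of \cite{RY16}, has $\tau=2$.

\subsection*{The Jeffreys prior}

Rubio and Yu conjectured that the Jeffreys prior of this LRM has a structure similar to \eqref{prior}. This is true for fixed $\delta$, but the factor in $\gamma$ is improper and violates (iii).

\begin{corollary}\label{C2}
Let $(a,b)=(1-\gamma,1+\gamma)$, $|\gamma|<1$. Let $f$ be a fixed, positive, absolutely continuous baseline with $\int(1+z^2)f'(z)^2/f(z)\,dz<\infty$. The Jeffreys prior of $(\beta,\sigma,\gamma)$ is proportional to
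\[
\sigma^{-(p+1)}(1-\gamma^2)^{-(p+1)/2}.
\]
Let $y$ be nondegenerate and $N_0=\min\{N_+,N_-\}$. The posterior is improper if $N_0=0$. It is proper if $N_0\ge1$ and $f$ has tail index $\infty$. For Student-$t$ errors and data in general position, it is proper if and only if $\nu>p/m$ and $(\nu+1)N_0>(p-1)/2$.
\end{corollary}

The location-scale case, where $N_0=0$, was obtained in \cite{RS14}. Information matrices for two-piece normal and Laplace regression appear in \cite{RR18}.

\section{Accelerated failure time models}\label{S4}

\subsection{Propriety results}

An accelerated failure time model is \eqref{lrm} applied to log survival times. Suppose that we only know that $y_j\in[l_j,u_j]$, where $-\infty\le l_j\le u_j\le\infty$ and at least one endpoint is finite. The observation is exact if $l_j=u_j$ and censored otherwise. Let $n_b$ count the observations with two finite endpoints, exact ones included. Put
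\[
A_j=tl_j-x_j^\top\theta,\qquad B_j=tu_j-x_j^\top\theta,
\]
with $A_j\equiv-\infty$ if $l_j=-\infty$ and $B_j\equiv\infty$ if $u_j=\infty$. For a censored observation, set $L_j=\int_{A_j}^{B_j}f_\rho(z)\,dz$ in \eqref{M}. Define $M_-$ from the reflected intervals $[-u_j,-l_j]$. Then \eqref{crit} remains valid, and (i) now refers to the censored sample.

Partition the half-space $\{(t,\theta):t\ge0\}$ according to the signs ($-$, $0$ or $+$) of $t$ and of all the $A_j$ and $B_j$. The classes are relatively open polyhedral cones, which we call \emph{faces}. The origin is one of them. A \emph{chain} is a sequence of distinct faces, each contained in the closure of the next. For a face $F$, let
\[
N(F)=\#\{j:B_j<0\text{ on }F\},\qquad Z(F)=\#\{j:A_j<B_j=0\text{ on }F\}.
\]
Let $D(F)=p+1$ if $t>0$ on $F$, and $D(F)=n_b+q-1$ if $t=0$ on $F$. With $\infty\cdot0=0$, define
\[
\kappa(F)=D(F)-\dim F+Z(F)+(\nu+1)N(F).
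\]
Let $\kappa_+=\min_F\kappa(F)$, and let $\mu_+$ be the largest number of minimisers in a chain. Define $\kappa_-$ and $\mu_-$ from the reflected sample.

\begin{theorem}\label{T3}
Let $f$ be a fixed baseline with tail index $\nu\in(0,\infty]$. Consider any sample, with any ties and any censoring, and any $q\ge0$. If {\rm(i)} holds, then
\[
M_\pm(\rho)\asymp\rho^{\,\kappa_\pm}\{\log(e/\rho)\}^{\mu_\pm-1},\qquad 0<\rho\le1.
\]
The posterior is proper if and only if {\rm(i)} holds and
$\int\rho^{\,\kappa_\pm}\{\log(e/\rho)\}^{\mu_\pm-1}\,d\Pi_\pm<\infty$.
\end{theorem}

For models with an intercept, no assumption on the tails is needed.

\begin{corollary}\label{C3}
Suppose that the column space of $X$ contains a vector whose entries are all positive. Then, for every baseline, proper $\pi(d\delta)$, $q\ge0$ and sample, censored or not, the posterior is proper if and only if {\rm(i)} and {\rm(iii)} hold.
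\end{corollary}

\section{Applications}\label{S5}

\subsection{A regression on a contrast}

Let $p=1$, $n=10$, $x_j=(-1)^j$ and $y_j=(-1)^jj$. The residuals are $(-1)^j(j-\beta)$. Each pair of indices $\{2i,2i+1\}$ has a negative residual, and each pair $\{2i-1,2i\}$ has a positive one. Both counts are attained at $\beta=1$, so $N_+=4$ and $N_-=5$. The data are in general position and $d_0=0$.

Take $q=1$, $(a,b)=(1-\gamma,1+\gamma)$ and $\pi(\gamma)\propto(1-\gamma^2)^{-\zeta}$, so that $\Pi_\pm(d\rho)\asymp\rho^{-\zeta}d\rho$. Conditions (ii) and (iii) leave $1\le\zeta<11$ undecided. Theorem~\ref{T1} and Corollary~\ref{C1} give the following.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Baseline & Proper if and only if\\
\hline
All baselines and all proper $\pi(d\delta)$ simultaneously & $\zeta\le5$\\
Student-$t$, with the prior of \cite{JS10} on $\nu$ & $\zeta\le5$\\
Cauchy & $\zeta<9$\\
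Normal, logistic or Laplace & $\zeta<11$\\
\hline
\end{tabular}
\end{center}
There is also a gain for proper priors. If $(a,b)=(\gamma,1/\gamma)$, then $\rho=H^{-2}$, and (iii) requires a prior moment of $H$ of order $q-1$. In contrast, (iii$^*$) holds for every proper $\pi(d\gamma)$ when $0\le q-1\le8\alpha$, that is, for $1\le q\le73$.

\subsection{A right-censored sample}

Take two exact observations $(x,y)=(1,-1)$ and $(-1,-1)$, and a third with $x=1$ that is right-censored at $l$. Use the normal baseline, $(a,b)=(1-\gamma,1+\gamma)$ and the prior $\sigma^{-2}(1-\gamma^2)^{-1}$. Condition (i) holds, because it holds for the exact observations. Evaluating $\kappa(F)$ on the faces with $N(F)=0$ gives $\kappa_+=3$, and $\kappa_-=0$, $2$ or $4$ according as $l<1$, $l=1$ or $l>1$. By Theorem~\ref{T3}, the posterior is proper if and only if $l\ge1$. The exact observations alone have $N_-=0$ and give an improper posterior. Discarding the censored observation, as in \cite[Theorem 2]{RY16}, would therefore miss these cases.

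\section{Discussion}

The class of usable skewness priors depends on how far the data are from admitting a fit with residuals of one sign, and on the tails of the baseline. If fits with all residuals positive and with all residuals negative both exist, the sufficient condition of Rubio and Yu is exact. Otherwise the likelihood penalises extreme skewness, at the rates found above.

As in \cite{RY16}, our general statements take the propriety of the symmetric model as an input. Theorem~\ref{T1} does not cover $q<1$, degenerate samples or censoring. Theorem~\ref{T3} covers those cases for a fixed baseline with a tail index, and Corollary~\ref{C3} covers them for all baselines when there is an intercept. We have not found the optimal baseline-free sufficient condition for those cases in general.

\section*{Supplemental Material: proofs}

By reflection it suffices to treat $M_+$. We write $N=N_+$ and $\Pi=\Pi_+$. The letters $c$ and $C$ denote positive constants that may change from line to line.

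\subsection*{Preliminaries}

The next three facts hold with or without censoring. First, replacing $f(z)$ by $Kf(Kz)$ replaces $L_j(t,\theta)$ by $L_j(Kt,K\theta)$, and so multiplies \eqref{M} by $K^{1-q}$. Second, since $f(z/\rho)\le f_\rho(z)\le f(z)$, we recover the bounds behind \cite{FS98,RY16}:
\begin{equation}\label{sand}
\rho^{\,n+q-1}M(1)\le M_\pm(\rho)\le M(1).
\end{equation}
In particular, (i) is always necessary. Third, for some $c>0$, the set of $\delta$ with $f(c\mid\delta)\ge c$ has positive prior probability. By rescaling,
\begin{equation}\label{unif}
M_\pm(\rho)\ge c\,M^{\rm u}_\pm(\rho),
\end{equation}
where $M_\pm^{\rm u}>0$ corresponds to the uniform baseline on $[-1,1]$.

The function $W$ is concave and $tf(t)\le W(t)\le1$. It follows that
\begin{equation}\label{mom}
\int_0^\infty t^{k-1}f(t)^k\,dt\le1,\qquad k=1,2,\dots
\end{equation}
For uncensored data, put $\ell_j=ty_j-x_j^\top\theta$, so that the integrand in \eqref{M} is $t^{\lambda-1}\prod_jf_\rho(\ell_j)$. Define
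\[
J_s(\rho)=\int_0^\infty t^{\lambda-1}W(t)^sf(t)^{m-N}f(t/\rho)^N\,dt .
\]

\begin{lemma}\label{L1}
If $y$ is nondegenerate, then $cJ_p(\rho)\le M_+(\rho\mid\delta)\le CJ_0(\rho)$, where $c$ and $C$ depend only on $X$, $y$ and $q$.
\end{lemma}

\begin{proof}
Let $e_j(\beta)=y_j-x_j^\top\beta$. Call an index set $S$ \emph{feasible} if some $\beta$ has $e_j(\beta)\ge0$ for all $j\in S$. The largest feasible sets have $n-N$ elements. If the rows of a feasible $S$ have rank $p-k$, choose $k$ further rows that complete the rank. Moving $\beta$ in the kernel of $X_S$, we can make their residuals zero. Hence
\begin{equation}\label{feas}
|S|\le n-N-k .
\end{equation}
The same argument and nondegeneracy show that linearly dependent rows cannot all be fitted exactly.

\emph{Lower bound.} Take a feasible $S$ of size $n-N$. By \eqref{feas} it has rank $p$, so the polyhedron $\{e_j\ge0,\ j\in S\}$ has a vertex $\beta_0$. At $\beta_0$ exactly $p$ residuals vanish, and their rows form a basis $\mathcal B$. Of the others, $N$ are negative and $m-N$ are positive. For fixed $t$, use $(\ell_j)_{j\in\mathcal B}$ as coordinates for $\theta$. There are $0<\eta<K$ such that, when $0<\ell_j<\eta t$ for all $j\in\mathcal B$, every other $\ell_j$ has the sign of $e_j(\beta_0)$ and modulus at most $Kt$. Thus
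\[
M_+(\rho\mid\delta)\ge c\int_0^\infty t^{\lambda-1}W(\eta t)^pf(Kt)^{m-N}f(Kt/\rho)^N\,dt .
\]
Now use $W(\eta t)\ge(\eta/K)W(Kt)$ and rescale $t$.

\emph{Upper bound.} By Farkas' lemma, an inconsistent system of non-strict linear inequalities stays inconsistent after a small change of its right-hand side. There are finitely many index sets. So there is $\eta>0$ such that, for every $\beta$, the rows with $|e_j(\beta)|<\eta$ are independent and $S=\{j:e_j(\beta)>-\eta\}$ is feasible.

Given $\beta$, extend the rows with $|e_j(\beta)|<\eta$ to a maximal independent subset of $S$, of size $p-k$ say. Extend this to a basis $\mathcal B$ with $k$ rows outside $S$. All $m$ indices outside $\mathcal B$ have $|e_j(\beta)|\ge\eta$. By \eqref{feas}, at least $N$ of them have $e_j(\beta)\le-\eta$. Taking $\beta=\theta/t$ and using $f_\rho\le f$, we get
\[
\prod_{j=1}^nf_\rho(\ell_j)\le f(\eta t)^{m-N}f(\eta t/\rho)^N\sum_{\mathcal B}\prod_{j\in\mathcal B}f(\ell_j),
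\]
where the sum runs over all bases. Each term of the sum integrates over $\theta$ to $1/|\det X_{\mathcal B}|$. Rescaling $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{L2}
Let $y$ be nondegenerate. If $q=1$, then $J_0(1)\le1$ and {\rm(i)} holds. If $q>1$, then $J_0(1)\le CM_+(1\mid\delta)$, with $C$ independent of $f$.
\end{lemma}

\begin{proof}
For $q=1$, use \eqref{mom} and Lemma~\ref{L1}. For $q>1$, choose $t_0$ with $W(t_0)=1/2$, and put $I=\int_{t_0}^\infty t^{\lambda-1}f(t)^m\,dt$. Then $I\le2^pJ_p(1)$. Since $\alpha>1$, H\"older's inequality for the measure $dt/t$ gives
\[
\frac14=\int_{t_0}^\infty t^\alpha f(t)\,t^{1-\alpha}\,\frac{dt}t\le CI^{1/m}t_0^{1-\alpha}.
\]
As $m(\alpha-1)=q-1$, this means that $t_0^{q-1}\le CI$. Therefore
\[
J_0(1)\le\int_0^{t_0}t^{q-2}\,dt+I\le CI\le CJ_p(1),
\]
and Lemma~\ref{L1} applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{T1}}

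\emph{Sufficiency.} Let $g(t)=t^\alpha f(t)$. By H\"older's inequality and the scale invariance of $dt/t$,
\[
J_0(\rho)=\rho^{\alpha N}\int_0^\infty g(t)^{m-N}g(t/\rho)^N\,\frac{dt}t\le\rho^{\alpha N}J_0(1).
\]
Under (i), Lemmas~\ref{L1} and~\ref{L2} now give $M_+(\rho)\le C\rho^{\alpha N}$. This settles the integral form of (iii$^*$).

Suppose instead that $q=1$, $0<N<m$ and $\Pi([r,1])\le Cr^{-N}$. The function $\rho\mapsto f(t/\rho)^N$ is nondecreasing on $(0,\infty)$, so its upper level sets are half-lines. Comparing the measures of these sets and using \eqref{mom},
\[
\int f(t/\rho)^N\,\Pi(d\rho)\le C\int_0^\infty f(t/\rho)^N\rho^{-N-1}\,d\rho
=Ct^{-N}\int_0^\infty u^{N-1}f(u)^N\,du\le Ct^{-N}.
\]
A second use of \eqref{mom} gives $\int J_0\,d\Pi\le C\int_0^\infty t^{m-N-1}f(t)^{m-N}dt\le C$, uniformly in $\delta$. Lemma~\ref{L1} then gives $\int M_+\,d\Pi<\infty$.

\emph{Necessity and part (b).} We use Theorem~\ref{T3}, whose proof does not depend on this one. Let $f$ have tail index $\infty$. Condition (i) holds by Lemma~\ref{L1}. The faces with $\kappa(F)<\infty$ are those in the cone $\mathcal K=\{t\ge0,\ \ell_j\ge0\text{ for all }j\}$, and $Z(F)=0$.

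If $N>0$, then $\mathcal K=\{0\}\times\{X\theta\le0\}$. Its relative interior is the only minimiser, with value $n+q-1-d_0$. If $N=0$, the construction for the lower bound in Lemma~\ref{L1} shows that $\mathcal K$ has interior points. The interior has value $0$, and every other face has a positive value because $\lambda>0$.

In both cases $M_+(\rho)\asymp\rho^{\kappa_+^*}$, which proves (b). Applying this to the uniform baseline and using \eqref{unif} shows that (ii$^*$) is necessary for every baseline. Condition (i) is necessary by \eqref{sand}.

\emph{Part (c) for $q>1$.} Suppose that $\int\rho^{\alpha N}d\Pi=\infty$. Take Student-$t$ baselines with $\delta=\nu\in(\alpha-1,\alpha]$. Uniformly in this range, $f(z)\asymp(1+|z|)^{-\nu-1}$. Lemma~\ref{L1}, with $J_p$ restricted to $t\ge1$, gives
\[
M_+(1\mid\nu)\le\frac{C}{\nu+1-\alpha},\qquad
M_+(\rho\mid\nu)\ge\frac{c\,\rho^{(\nu+1)N}}{\nu+1-\alpha}.
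\]
By monotone convergence there are $\nu_k\downarrow\alpha-1$ with $\int\rho^{(\nu_k+1)N}d\Pi\ge2^k$. Give $\nu_k$ prior mass proportional to $2^{-k}(\nu_k+1-\alpha)$. Then (i) holds and $\int M_+\,d\Pi=\infty$.

\emph{Part (c) for $q=1$.} Condition (i) is automatic by Lemma~\ref{L2}. Let $\phi$ be the standard normal density, and take
\[
f(z\mid\delta)=\tfrac12\phi(z)+\tfrac12\delta\phi(\delta z),\qquad 0<\delta\le1.
\]
Uniformly in $\delta$, we have $f\ge c$ on $[0,1]$, $f\ge c\delta$ on $[0,2/\delta]$, and $W(1/2)\ge c$. Let $\rho\ge\delta$. If $N<m$, the range $1/2\le t\le1$ gives $J_p(\rho)\ge c\delta^N$. If $N=m$, the range $\rho/\delta\le t\le2\rho/\delta$ gives $J_p(\rho)\ge c\rho^m$. Hence
\[
\int M_+(\rho\mid\delta)\,\Pi(d\rho)\ge
\begin{cases}
c\,\delta^N\,\Pi([\delta,1]),&N<m,\\[2pt]
c\int_{[\delta,1]}\rho^m\,d\Pi,&N=m.
\end{cases}
\]
If (iii$^*$) fails for the sign $+$, the supremum over $\delta$ is infinite. Choose $\delta_k$ at which the left side is at least $2^k$, and give it prior mass $2^{-k}$, for $k\ge1$. \qed

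\subsection*{Proof of Theorem~\ref{T2}}

The lower bound is in Lemma~\ref{L1}. In general position, any $p+1$ of the linear forms $t,\ell_1,\dots,\ell_n$ on $\R^{p+1}$ are independent. Fix a unit vector $w$ with $t(w)\ge0$. At most $p$ of these forms vanish at $w$, and they are independent. A small perturbation of $w$ makes them all positive and preserves the other signs. The perturbed point has $t>0$, so at least $N$ of the $\ell_j(w)$ are negative. Let $k$ be the number of $j$ with $\ell_j(w)=0$.

Complete the vanishing forms to a basis $z_1,\dots,z_p$ of the space of all linear forms that vanish at $w$. Let $r$ be the inner product with $w$, so that $(r,z)$ are linear coordinates. For small $\eta>0$, consider the open cone $U_w=\{|z_i|<\eta r\text{ for all }i\}$. On it, each of $t,\ell_1,\dots,\ell_n$ that is nonzero at $w$ keeps its sign and has modulus between $\eta r$ and $Cr$.

Integrate over $z$ in $U_w\cap\{t>0\}$ for fixed $r$. Each of the $k$ coordinates that is an $\ell_j$ contributes at most $W(\eta r)$. The other $p-k$ coordinates, together with the factor $t^{\lambda-1}$, contribute at most $Cr^{p-k+\lambda-1}$. Here we use $\lambda>0$ if $t$ is one of them. So the integral over the cone is at most
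\[
C\int_0^\infty r^{\lambda-1}W(\eta r)^k\{rf(\eta r)\}^{p-k}f(\eta r)^{m-N}f(\eta r/\rho)^N\,dr\le CJ_p(\rho),
\]
because $\eta rf(\eta r)\le W(\eta r)$. By compactness, finitely many cones $U_w$ cover $\{t>0\}$. Neither the cones nor the constants depend on $f$ or $\rho$. The criterion follows from \eqref{crit}. \qed

\subsection*{Proof of Corollary~\ref{C1}}

(a) Splitting \eqref{oned} at $t=1$ gives
\[
M_+(\rho)\asymp\int_0^1t^{n+q-2}\max\{1,t/\rho\}^{-(\nu+1)N}dt
+\rho^{(\nu+1)N}\int_1^\infty t^{q-2-\nu m}\,dt .
\]
The first integral has the stated order. The second is finite exactly when $\nu m>q-1$.

(b) Since $q=1$, rescaling $f$ does not change $M_+$. For $\nu\le\nu_1:=1/n$, use the version proportional to $(1+z^2)^{-(\nu+1)/2}$. It satisfies $f(z)\asymp\nu(1+|z|)^{-\nu-1}$ uniformly in $\nu$. As $(\nu+1)N\le n-1/n$, the range $t\le1$ in \eqref{oned} contributes at most $C\nu^n\rho^{(\nu+1)N}$. The range $t\ge1$ contributes a quantity of order
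\[
\nu^m\rho^{(\nu+1)N}\int_1^\infty W(t)^pt^{-1-\nu m}\,dt\asymp\nu^{m-1}\rho^{(\nu+1)N},
\]
because $W\le1$, and $W(t)\ge c$ for $t\ge e^{1/\nu}$. Integration against $\pi(\nu)$ over $(0,\nu_1]$ gives the stated order.

For $\nu>\nu_1$, Bernoulli's inequality gives $(1+z^2/\nu)^{(\nu+1)/(\nu_1+1)}\ge1+z^2/(\nu_1+1)$. The standard Student-$t$ densities therefore satisfy $f(z\mid\nu)\le Cf(z\mid\nu_1)$. This range contributes $O(\rho^{(1+\nu_1)N})$, which is negligible. \qed

\subsection*{Proof of Corollary~\ref{C2}}

For one error $\varepsilon$, let $\xi=1/(1-\gamma)$ if $\varepsilon\ge0$ and $\xi=-1/(1+\gamma)$ otherwise. Then $U=\xi\varepsilon/\sigma$ has density $2f$ on $(0,\infty)$ and is independent of $\xi$. Also $E\xi=0$ and $E\xi^2=1/(1-\gamma^2)$. With $\psi=-f'/f$, the scores of observation $j$ for $\beta$, $\gamma$ and $\sigma$ are
\[
\xi\psi(U)x_j/\sigma,\qquad-\xi U\psi(U),\qquad\{U\psi(U)-1\}/\sigma .
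\]
The last is orthogonal to the others. Its variance is a positive constant times $\sigma^{-2}$, since $f(z)$ is not proportional to $1/z$. The information matrix for $(\beta,\gamma)$ is
\[
(1-\gamma^2)^{-1}\sum_jE\big[\psi(U)^2v_jv_j^\top\big],\qquad v_j=(x_j^\top/\sigma,\,-U)^\top .
\]
It is positive definite, because $X$ has full rank, $U$ is continuous and $P\{\psi(U)\ne0\}>0$. The full determinant is thus a positive multiple of $\sigma^{-2p-2}(1-\gamma^2)^{-p-1}$.

For this prior, $q=p+1$ and $\Pi_\pm(d\rho)\asymp\rho^{-(p+1)/2}d\rho$. The function $\rho^\kappa$, with or without a factor $\log(e/\rho)$, is integrable exactly when $\kappa>(p-1)/2$. Since $n+p-d_0\ge n>(p-1)/2$, the claims follow from Theorem~\ref{T1}(a,b) and Corollary~\ref{C1}(a). \qed

\subsection*{Proof of Theorem~\ref{T3}}

By \eqref{crit} and \eqref{sand}, it suffices to assume (i) and prove the estimate for $\Lambda:=\log(1/\rho)\ge1$. Put $d=p+1$, and fix $z_0>0$ with $f(3z_0)>0$. We write $\vee$ and $\wedge$ for maximum and minimum.

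\emph{Step 1: sectors.} Since $X$ has full rank, $t$ and the finite $A_j,B_j$ vanish together only at the origin. The closures of the faces are therefore pointed cones. Every chain extends to a complete chain $F_0=\{0\},F_1,\dots,F_d$ with $\dim F_s=s$. Choose a point $w_F$ in each face. By barycentric subdivision, the half-space is, up to a null set, the disjoint union over complete chains of the sectors
\[
(t,\theta)=\sum_{s=1}^d(r_s-r_{s+1})\,w_{F_s},\qquad r_1>\dots>r_d>r_{d+1}=0 .
\]
The Jacobian on each sector is constant.

Fix a sector, and let $\ell$ be one of $t,A_j,B_j$. If $\ell$ is identically $0$ or infinite, put $\hat\ell=\ell$. Otherwise, let $F_s$ be the first face of the chain on which $\ell\ne0$, and put $\hat\ell=\pm r_s$, with the sign of $\ell$ on $F_s$. The form has that same sign on all later faces, so $\ell/\hat\ell$ is a convex combination of $|\ell(w_{F_s})|,\dots,|\ell(w_{F_d})|$. Taking all the $w_F$ close enough to the origin, we have $c\le\ell/\hat\ell\le z_0$.

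\emph{Step 2: the likelihood on a sector.} Let $V_j=1\vee\hat A_j\vee(-\hat B_j/\rho)$. For an exact observation put $P_j=\hat t/V_j$. For a censored one, let $\omega_j=\hat t$ if both endpoints are finite and $\omega_j=\infty$ otherwise, and put
\[
P_j=\begin{cases}
1\wedge(\omega_j/V_j),&\hat A_j\ge0,\\
\rho\wedge(\omega_j/V_j),&\hat B_j\le0,\\
(\hat B_j\wedge1)\vee(|\hat A_j|\wedge\rho),&\hat A_j<0<\hat B_j .
\end{cases}
\]
For $\nu<\infty$, $x\ge0$ and $0<\omega\le\infty$, we have
\[
\int_x^{x+\omega}(1+z)^{-\nu-1}dz\asymp(1\vee x)^{-\nu}\Big(1\wedge\frac{\omega}{1\vee x}\Big).
\]
Apply this to the positive and negative parts of $[A_j,B_j]$, rescaling the negative part by $\rho$. It gives $L_j\asymp P_jV_j^{-\nu}$ for censored observations, and the same estimate is immediate for exact ones. So for $\nu<\infty$ the contribution of the sector to $M_+(\rho)$ is of order
\begin{equation}\label{sector}
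\int_{r_1>\dots>r_d>0}QV^{-\nu}\prod_{s=1}^d\frac{dr_s}{r_s},
\qquad Q=r_1\cdots r_d\;\hat t^{\,q-p-2}\prod_jP_j,\quad V=\prod_jV_j .
\end{equation}

\emph{Step 3: gaps.} For $0\le i\le k\le d$, let $R_{ik}$ be the region
\[
r_1\ge\dots\ge r_i\ge1\ge r_{i+1}\ge\dots\ge r_k\ge\rho\ge r_{k+1}\ge\dots\ge r_d>0 .
\]
Call the logarithms of the $d+1$ ratios of consecutive terms \emph{gaps}. Label each gap by the number $s$ of variables $r_1,r_2,\dots$ that precede it. There are upper gaps $s=1,\dots,i$ before the term $1$, middle gaps $s=i,\dots,k$ between $1$ and $\rho$, and lower gaps $s=k,\dots,d-1$ after $\rho$. The middle gaps sum to $\Lambda$. The upper and lower gaps, which we call \emph{outer}, range freely over $[0,\infty)$. After one middle gap is eliminated, $\prod dr_s/r_s$ is Lebesgue measure in the remaining gaps.

Every maximum or minimum in Step 2 is decided by the ordering of $r_1,\dots,r_d,1,\rho$. Hence $Q$ and $V$ are monomials in $(r,\rho)$ on $R_{ik}$, and their logarithms are linear in the gaps. The coefficient of a gap is found by setting all other gaps to zero. For an outer gap, the resulting point has $\rho=1$ and does not depend on $(i,k)$. So the coefficient of a given upper or lower gap is the same in all regions where it occurs.

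For the middle gap $s$, the resulting point is $r_1=\dots=r_s=1$, $r_{s+1}=\dots=r_d=\rho$. At this point, a finite form that is not identically zero has $|\hat\ell|=\rho$ if it vanishes on $F_s$, and $|\hat\ell|=1$ otherwise. Substitution in Step 2 gives $V_j=\rho^{-I(B_j<0)}$ and
\[
P_j=\rho^{\,I(B_j<0)+I(A_j<B_j=0)+I(t=0,\ u_j-l_j<\infty)},
\]
with the indicators evaluated on $F_s$. Since $r_1\cdots r_d=\rho^{d-s}$, we obtain at this point
\begin{equation}\label{mid}
V=\rho^{-N(F_s)},\qquad Q=\rho^{\,D(F_s)-s+Z(F_s)+N(F_s)} .
\end{equation}

\emph{Step 4: finite $\nu$.} At $\rho=1$, the free variables in $R_{dd}$ are all $d$ upper gaps, and those in $R_{00}$ are all $d$ lower gaps. Condition (i) makes \eqref{sector} finite on both regions. Hence every outer gap has a negative coefficient in $\log(QV^{-\nu})$.

For general $\rho$, the outer gaps therefore integrate to a positive constant. By \eqref{mid}, the contribution of $R_{ik}$ to \eqref{sector} is a constant times
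\[
\int_{g_i+\dots+g_k=\Lambda,\ g_s\ge0}\exp\Big\{-\sum_{s=i}^k\kappa(F_s)g_s\Big\}\,dg ,
\]
which means $e^{-\kappa(F_i)\Lambda}$ if $i=k$. Let $\kappa'$ be the least of $\kappa(F_i),\dots,\kappa(F_k)$, and suppose that it occurs $\mu'$ times. Eliminate one gap at which it occurs. The remaining domain contains $[0,\Lambda/d]^{k-i}$ and lies in $[0,\Lambda]^{k-i}$. So the integral is of order $e^{-\kappa'\Lambda}\Lambda^{\mu'-1}$. The region $R_{0d}$ involves the whole chain. Summing over regions and complete chains gives $M_+(\rho)\asymp\rho^{\kappa_+}\Lambda^{\mu_+-1}$.

\emph{Step 5: $\nu=\infty$.} For every finite $\nu'>0$, Step 2 gives $L_j\le CP_jV_j^{-\nu'}$. We also have
\begin{equation}\label{low}
L_j\ge cP_j\quad\text{on }\{V\le2\}.
\end{equation}
Indeed, on this set $A_j\le2z_0$ and $B_j\ge-2z_0\rho$, while $f_\rho\ge f(3z_0)$ on $[-3z_0\rho,3z_0]$. This settles exact observations. For a censored one, $[A_j,B_j]$ meets the latter interval in a length of at least $cP_j$.

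All coefficients of $\log V$ are nonnegative, since $V\ge1$. Suppose that an outer gap has coefficient zero in $\log V$. Take $\rho=1$ and confine the other gaps of $R_{dd}$ or $R_{00}$ to a short interval $[0,\eta]$, so that $V\le2$. By (i) and \eqref{low}, this gap has a negative coefficient in $\log Q$. It follows that, for large $\nu'$, every outer gap has a negative coefficient in $\log(QV^{-\nu'})$, in every sector.

Since $N(F_0)=0$, the minimum and the minimisers of $\kappa(F)$ for large $\nu'$ are those for $\nu=\infty$. The calculation in Step 4 with such a $\nu'$ gives $M_+(\rho)\le C\rho^{\kappa_+}\Lambda^{\mu_+-1}$.

For the reverse bound, take a complete chain with $\mu_+$ minimisers. In $R_{0d}$, which has no outer gaps, confine the gaps of the other faces to $[0,\eta]$. The minimisers have $N(F)=0$. So for small $\eta$, \eqref{mid} gives $V\le2$ and $Q\ge c\rho^{\kappa_+}$ on a set of measure at least $c\Lambda^{\mu_+-1}$. Now apply \eqref{low}. \qed

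\subsection*{Proof of Corollary~\ref{C3}}

Sufficiency, and the necessity of (i), follow from \eqref{crit} and \eqref{sand}. By assumption there is $\beta_0$ with $x_j^\top\beta_0<u_j$ for all $j$. Replace $f_\rho$ in the definition of $L_j$ by the smaller function $f(z)I(z>0)$, which does not depend on $\rho$. For each $\delta$, choose $z_0>0$ with $f(z_0\mid\delta)>0$. When $t$ is small and $\theta/t$ is near $\beta_0$, we have $B_j>0$ and $A_j<z_0$ for all $j$. All the modified factors are then positive, so $\inf_\rho M_+(\rho)>0$. The same holds for $M_-$, and \eqref{crit} forces (iii). \qed

\begin{thebibliography}{99}

\bibitem{FS98} C. Fern\'andez and M.F.J. Steel, On Bayesian modeling of fat tails and skewness, \emph{J. Amer. Statist. Assoc.} 93 (1998), 359--371.

\bibitem{FS00} C. Fern\'andez and M.F.J. Steel, Bayesian regression analysis with scale mixtures of normals, \emph{Econometric Theory} 16 (2000), 80--101.

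\bibitem{H66} K. Hepp, Proof of the Bogoliubov--Parasiuk theorem on renormalization, \emph{Comm. Math. Phys.} 2 (1966), 301--326.

\bibitem{JS10} M.A. Ju\'arez and M.F.J. Steel, Model-based clustering of non-Gaussian panel data based on skew-$t$ distributions, \emph{J. Bus. Econom. Statist.} 28 (2010), 52--66.

\bibitem{KE26} O. Karaku\c{s} and C. Ey\"upo\u{g}lu, Posterior tail indices and the existence of posterior moments in binary regression under separation, arXiv:2612.22195 (2026).

\bibitem{KW24} D. Kosta and D. Windisch, Classification of real hyperplane singularities by real log canonical thresholds, arXiv:2411.13392 (2024).

\bibitem{LSZ25} Z. Li, M. Steel and Z. Zhang, Modelling skewed and heavy-tailed errors in Bayesian mediation analysis, arXiv:2508.09311 (2025).

\bibitem{MH00} G.S. Mudholkar and A.D. Hutson, The epsilon-skew-normal distribution for analyzing near-normal data, \emph{J. Statist. Plann. Inference} 83 (2000), 291--309.

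\bibitem{RR18} D. Rossell and F.J. Rubio, Tractable Bayesian variable selection: beyond normality, \emph{J. Amer. Statist. Assoc.} 113 (2018), 1742--1758.

\bibitem{RG16} F.J. Rubio and M.G. Genton, Bayesian linear regression with skew-symmetric error distributions with applications to survival analysis, arXiv:1601.02224 (2016).

\bibitem{RS14} F.J. Rubio and M.F.J. Steel, Inference in two-piece location-scale models with Jeffreys priors, \emph{Bayesian Anal.} 9 (2014), 1--22.

\bibitem{RY16} F.J. Rubio and K. Yu, Flexible objective Bayesian linear regression with applications in survival analysis, arXiv:1605.01889 (2016).

\bibitem{TWS16} S. Tu, M. Wang and X. Sun, Bayesian analysis of two-piece location-scale models under reference priors with partial information, \emph{Comput. Statist. Data Anal.} 96 (2016).

\bibitem{T75} J.W. Tukey, Mathematics and the picturing of data, \emph{Proc. International Congress of Mathematicians}, Vol.~2 (1975), 523--531.

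\bibitem{VS13} C.A. Vallejos and M.F.J. Steel, On posterior propriety for the Student-$t$ linear regression model under Jeffreys priors, arXiv:1311.1454 (2013).

\bibitem{W60} S. Weinberg, High-energy behavior in quantum field theory, \emph{Phys. Rev.} 118 (1960), 838--849.

\end{thebibliography}

\end{document}
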